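\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{tikz}
\usepackage{longtable}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title[Social Learning in Two-Way Road Networks]{Social Learning in Two-Way Road Networks:\\ From Series-Parallel to Planar}
\author{Claude}
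\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study repeated nonatomic routing on an uncapacitated network of two-way roads, where trips start and end at several zones. Costs are continuous, strictly increasing and unbounded, and they depend on an unknown state with finitely many values. Each generation faces a random demand, plays an equilibrium for the expected costs, and reveals the costs it incurs, possibly with Gaussian noise. With one origin and one destination, learning can be guaranteed only on series-parallel networks. We identify the obstruction for any number of zones: two adjacent zone-free districts with the same outside neighbors. If there are no such \emph{twin districts} and the demand has full support, then beliefs converge to the truth exponentially fast, whatever the costs. The condition is necessary for this guarantee when traffic is a single commodity. For origin-destination demand it is necessary in planar networks with all zones on the boundary, but not in general. As a consequence, learning is guaranteed in every planar network where each junction has disjoint paths to three given boundary zones. This includes street grids of every size.
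\end{abstract}

\maketitle

\section{Introduction}

A navigation system knows how a road performs only because somebody has driven on it. Drivers want to arrive quickly and gain nothing from the data they leave behind. A road that is believed to be slow may therefore stay empty, and the belief may never be corrected. \citet{MST} observed that fluctuations in demand work against this trap: on a busy day the usual routes are congested and selfish drivers spill over onto the others. They also found a severe limit to this mechanism. With one origin and one destination, it can be relied upon only in series-parallel networks, a class that excludes even a three-by-three street grid. A basic question remains: can selfish traffic be trusted to explore a network that looks like a city?

We show that it can, if trips have more than two places to start and end. With two such places, the demand changes only the intensity and the sense of the traffic. With three, it can also rotate the direction in which traffic crosses the network. In a well-connected planar network, with the three places on its boundary, this is enough to bring heavy traffic onto every road.

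\subsection{Our contribution}

We consider uncapacitated networks of two-way roads with a set of \emph{zones} where trips start and end. Each direction of each road has its own continuous, strictly increasing, unbounded cost function, which depends on a state drawn once from a finite set. We treat two kinds of demand. Under \emph{origin-destination} (OD) demand, each user has her own origin and destination. Under \emph{pooled} demand, traffic is a single commodity and only the net outflow of each zone is prescribed.

Call two disjoint connected sets of vertices \emph{twin districts} if they contain no zone, are joined by a road, and have the same outside neighbors. The two ends of the Wheatstone bridge are the smallest example. Our results are as follows.

\begin{enumerate}[(i)]
\item Under either kind of demand, with full support, society learns the costs of every road that does not join twin districts. Convergence is exponential, with or without Gaussian noise in the observations (Theorem~\ref{th:learning}).
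\item Any road that joins twin districts can be kept empty forever by suitable affine costs, although informed users would take it. This holds for every distribution of pooled demand. It holds for every distribution of OD demand if the districts have two outside neighbors (Theorem~\ref{th:converse}). For pooled demand we thus know exactly which networks, and which roads, are sure to be learned.
\item With two zones, having no twin districts means being series-parallel. With three zones, if joining them by a triangle gives a 3-connected graph, it means that this graph has no $K_5$ minor. The condition can be tested in polynomial time for a fixed number of zones and is coNP-complete in general (Theorem~\ref{th:structure}).
\item For planar networks with all zones on the boundary, we obtain an exact characterization under both kinds of demand. Only the zone-free parts that are attached at two vertices have to be series-parallel. In particular, three boundary zones suffice for a street grid of any size (Theorem~\ref{th:planar}).
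\end{enumerate}

The main difficulty is to prove (i). In a series-parallel network, every load grows with the demand. In a grid, loads are not monotone, and the demand that brings traffic onto a given road depends on all the cost functions. We obtain this demand as a fixed point. First we show that, after a change of scale, the prices that support any equilibrium are almost harmonic for a random walk on the network. This walk belongs to a compact convex set that does not depend on the demand. Conversely, if the road does not join twin districts, each random walk suggests prices at the zones that would push traffic onto it. Kakutani's theorem makes the walk and the prices agree.

\subsection{Literature review}

\citet{Ban} and \citet{BHW} showed that rational short-lived agents may settle on a wrong action, and \citet{SS} traced this to bounded private signals. In routing games the failure takes the form of a self-confirming equilibrium \citep{FL}, in which beliefs about unused roads are never tested. \citet{WA} studied this for fixed demand and noisy costs, and \citet{WAO} studied Bayesian belief dynamics in more general games. For contextual bandits, \citet{BBK} showed that exogenous variation can replace deliberate exploration.

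The closest work is \citet{MST}, from which we take the model and the two notions of learning. For directed networks with one origin and one destination, they singled out the series-parallel ones, whose theory goes back to \citet{Duf}; see also \citet{Mil}. Their argument rests on the monotonicity of equilibrium loads \citep{CDSa}, a property that \citet{CDSb} extended to certain multicommodity games built by series and parallel operations. We do not use monotonicity. \citet{MST} also asked what happens when noise is combined with random demand, and how fast learning is. Theorem~\ref{th:learning} covers this combination in our setting and gives an exponential rate, though not an explicit one. Unlike them, we do not allow finite capacities.

Pooled demand leads to the spatial price equilibrium of \citet{Sam}, which is formally a nonlinear resistor network. When costs are proportional to loads and equal in both directions, our planar result is essentially the fact that the spring embedding of \citet{Tut} collapses no edge. \citet{Flo} treated nonsymmetric weights, \citet{FG} exploited the convexity of the set of weights, and \citet{LLW} studied generic weights in higher dimensions. A continuum analogue is due to \citet{AN}. These works suggested our use of random walks, and the $K_{3,3}$ argument below is borrowed from proofs of Tutte's theorem \citep[see][]{RG}. Our contribution is the passage to arbitrary nonlinear costs, together with the exact obstruction in arbitrary graphs. \citet{Joh} considered a different problem for nonlinear planar networks, the recovery of conductances from boundary data. Our hardness result is close in spirit to that of \citet{KLM} on sign solvability.

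\subsection{Outline of the paper}

Sections~\ref{se:static} and~\ref{se:dynamic} describe the one-shot game and the dynamics. Section~\ref{se:learning} states the results and Section~\ref{se:proofs} proves them. Section~\ref{se:remarks} shows that the two kinds of demand can lead to different outcomes.

\section{Routing games with unknown network state}
\label{se:static}

A \emph{network} $\N$ is a finite connected simple graph with vertex set $\V$, together with a set $\Z\subseteq\V$ of \emph{zones}. We write $n=|\V|$ and $k=|\Z|\ge2$. The vertices in $\I=\V\setminus\Z$ are \emph{inner}. Edges are called \emph{roads}, and $i\sim j$ means that $\{i,j\}$ is a road. Each road consists of two \emph{arcs}, $ij$ and $ji$. Parallel roads can be modeled by subdividing them. A \emph{route} is a simple directed path from one zone to another; it may pass through further zones. We assume that every road lies on a route.

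Each arc $e$ has a continuous, strictly increasing and unbounded cost function $c_e\colon\R_+\to\R_+$, whose argument is the load $x_e$ of that arc.

An \emph{OD demand} $d$ assigns a mass $d_{zz'}\ge0$ to each ordered pair of distinct zones. It is \emph{radial} if all its trips have the same origin or all have the same destination. A feasible flow distributes each $d_{zz'}$ over the routes from $z$ to $z'$. The load of an arc is the total flow of the routes that contain it.

\begin{definition}[\citealp{War}]
A feasible flow is an \emph{equilibrium} for an OD demand if every route with positive flow is a cheapest route from its origin to its destination.
\end{definition}

A \emph{pooled demand} is a vector $d\in\R^{\Z}$ whose entries sum to zero. It describes interchangeable users, such as empty taxis or trucks carrying the same good. A load vector $x\ge0$ is feasible if the net outflow $\sum_{j\sim i}(x_{ij}-x_{ji})$ equals $d_i$ at each zone $i$ and vanishes at each inner vertex $i$.

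\begin{definition}[\citealp{Sam}]
A feasible load vector $x$ is an \emph{equilibrium} for a pooled demand if there are \emph{prices} $\pi\colon\V\to\R$ such that, for every arc $ij$,
\begin{equation}\label{eq:prices}
\pi(j)-\pi(i)\le c_{ij}(x_{ij}),\qquad\text{with equality if }x_{ij}>0.
\end{equation}
\end{definition}

With at most three zones, pooled equilibria are exactly the Wardrop equilibria of radial demands (Lemma~\ref{le:basic}). We use the letter $d$ for both kinds of demand. In both cases the equilibrium load exists and is unique.

Costs depend on a state $\theta$ in a finite set $\T$, and each $c_e(\cdot,\theta)$ satisfies the assumptions above. Any two states differ in the cost function of some arc. For a belief $\nu\in\Delta(\T)$, we denote by $x^*(d,\nu)$ the equilibrium load for the demand $d$ and the expected costs $\sum_\theta\nu(\theta)c_e(\cdot,\theta)$.

\section{Dynamic routing games with unknown state}
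\label{se:dynamic}

The state $\Theta$ is drawn once from a prior $\mu$. One kind of demand is fixed, and the demands $D^1,D^2,\dots$ are independent copies of a random demand $D$, independent of $\Theta$. Let $\mu^t$ be the public belief at the start of period $t$, so that $\mu^1=\mu$. In period $t$ the demand is observed and the load $x^t=x^*(D^t,\mu^t)$ is played. Then, for each arc with $x^t_e>0$, everyone observes
\begin{equation}\label{eq:signal}
c_e(x^t_e,\Theta)+\sigma_e(x^t_e,D^t)\,\zeta^t_e ,
\end{equation}
and Bayes' rule yields $\mu^{t+1}$. The $\zeta^t_e$ are standard normal variables, independent of each other, of the state and of the demands. The \emph{noise level} $\sigma_e\ge0$ is a known continuous function of the positive load and of the demand. The choice $\sigma_e=0$ gives the exact observations of \citet{MST}. A variance proportional to the load or to the total demand is also allowed.

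The beliefs form a bounded martingale, and we call $\mu^\infty$ their almost sure limit.

\begin{definition}[\citealp{MST}]
There is \emph{strong learning} if $\mu^\infty=\delta_\Theta$ almost surely. There is \emph{weak learning} if $x^*(\cdot,\mu^\infty)=x^*(\cdot,\delta_\Theta)$ almost surely.
\end{definition}

The first notion implies the second. We say that a network \emph{guarantees learning}, for a given kind of demand, if strong learning occurs for all finite state spaces, priors, costs and noise levels, and for all demand distributions with full support.

\section{Learning in the dynamic game}
\label{se:learning}

All our results rest on the following notion.

\begin{definition}
A \emph{district} is a nonempty set of inner vertices that induces a connected subgraph. Two disjoint districts $U$ and $W$ are \emph{twins} if a road joins them and, for every vertex $i\notin U\cup W$,
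\[
i\text{ has a neighbor in }U\iff i\text{ has a neighbor in }W.
\]
The vertices $i\notin U\cup W$ that have such neighbors are the \emph{gates} of the pair. A \emph{Wheatstone road} is a road that joins some pair of twin districts.
\end{definition}

Twins have at least two gates, because a route through a road that joins them enters and leaves $U\cup W$ through different vertices. Call two states \emph{similar} if they give the same cost functions to both arcs of every road that is not a Wheatstone road.

\begin{theorem}\label{th:learning}
Let $D$ be a pooled or OD demand with full support. Then there is $\rho<1$, independent of the prior, such that for all $t\ge1$,
\begin{equation}\label{eq:rate}
\E\bigl[\mu^t(\{\theta:\theta\text{ is not similar to }\Theta\})\bigr]\le(|\T|-1)\,\rho^{\,t-1}.
\end{equation}
In particular, if $\N$ has no twin districts, then strong learning occurs. For OD demand with $k\le3$, it is enough that the support contain all radial demands.
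\end{theorem}

The next theorem is a converse, road by road.

\begin{theorem}\label{th:converse}
Let the road $\{u,v\}$ join twin districts $U$ and $W$. There are two equally likely states and affine costs, which depend on the state only on the arc $uv$, such that this road is never used and weak learning fails
\begin{enumerate}[\upshape(a)]
\item for every distribution of pooled demand and every distribution of radial OD demand;
\item for every distribution of OD demand, if $U$ and $W$ have exactly two gates.
\end{enumerate}
\end{theorem}

Hence a network guarantees learning for pooled demand if and only if it has no twin districts. Section~\ref{se:remarks} shows that the restriction in (b) cannot simply be dropped. We now relate twin districts to familiar graph properties. A two-terminal network is \emph{series-parallel} if it can be built from single roads by series and parallel compositions.

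\begin{theorem}\label{th:structure}\leavevmode
\begin{enumerate}[\upshape(a)]
\item If $k=2$, then $\N$ has no twin districts if and only if it is series-parallel with the zones as terminals.
\item Let $k=3$, and let $\N^{\triangle}$ be obtained by making the zones pairwise adjacent. If $\N^{\triangle}$ is 3-connected, then $\N$ has no twin districts if and only if $\N^{\triangle}$ has no $K_5$ minor.
\item For fixed $k$, the Wheatstone roads can be found in polynomial time. When $k$ is part of the input, deciding that there are none is coNP-complete.
\end{enumerate}
\end{theorem}

Suppose that deleting two vertices $a,b$ leaves a component with no zone. This component, together with $a$, $b$ and its roads to them, is a network with terminals $a$ and $b$. We call it a \emph{pocket} of $\N$.

\begin{theorem}\label{th:planar}
Suppose that $\N$ can be drawn in the plane without crossings and with all zones on the outer face.
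\begin{enumerate}[\upshape(a)]
\item For either kind of demand, $\N$ guarantees learning if and only if all its pockets are series-parallel. Otherwise there are uncertain affine costs for which weak learning fails under every distribution of the demand.
\item Suppose that each inner vertex of degree at least three is joined to three distinct zones by paths that share only that vertex. Then $\N$ has no twin districts. It thus guarantees learning for both kinds of demand, and it still does if any other vertices are made into zones.
\end{enumerate}
\end{theorem}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.65]
\draw[thick] (0,0) grid (6,4);
\foreach \x/\y in {0/1,3/4,6/1} \filldraw[fill=green!30,thick] (\x,\y) circle (0.24);
\node at (3,-1) {$(A)$};
\begin{scope}[xshift=10cm]
\fill[blue!12] (-0.35,2.65) rectangle (6.35,4.35);
\fill[blue!12] (2.65,1.65) rectangle (3.35,2.7);
\fill[orange!20] (-0.35,-0.35) rectangle (6.35,1.35);
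\draw[thick] (0,0) grid (6,4);
\draw[line width=3pt] (3,1)--(3,2);
\foreach \x in {0,1,2,4,5,6} \filldraw[fill=green!30,thick] (\x,2) circle (0.24);
\node at (7,3.5) {$U$};
\node at (7,0.5) {$W$};
\node at (3,-1) {$(B)$};
\end{scope}
\end{tikzpicture}
\caption{Zones are circled. Network $(A)$ guarantees learning. In network $(B)$ the thick road joins twin districts.}
\label{fi:grid}
\end{figure}

\begin{example}[Street grid]\label{ex:grid}
Take a grid with at least three rows and three columns, and let the zones be any three boundary vertices other than the corners (Figure~\ref{fi:grid}$(A)$). Suppressing the corners gives a 3-connected graph, so the hypothesis of Theorem~\ref{th:planar}(b) follows from Menger's theorem. Traffic among these three points reveals the whole cost function of every street, in both directions.
\end{example}

\subsection{Learning failure}

The position of the zones matters more than their number.

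\begin{example}[Zones along an avenue]
In the same grid, place all zones on one interior row, leaving at least one vertex of that row inner (Figure~\ref{fi:grid}$(B)$). Let $W$ consist of the vertices below the row, and $U$ of all other inner vertices. These districts are twins. Under pooled demand weak learning can therefore fail, however many zones there are.
\end{example}

\begin{example}[Zones on no common face]
Let $u$ and $v$ be adjacent inner vertices, each adjacent to all of $k\ge3$ zones. This network is planar and has the paths required in Theorem~\ref{th:planar}(b). Let the arc $uv$ cost $x$ or $x+1$ according to the state, and let every other arc cost $x$. For any OD demand, consider the equilibrium without the road $\{u,v\}$. By uniqueness and symmetry, the arcs $zu$ and $zv$ have the same load for each zone $z$. The road $\{u,v\}$ offers no gain, so it is never used and strong learning fails for every nondegenerate prior. Planarity alone is thus not enough, even for OD demand.
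\end{example}

\section{Proofs}
\label{se:proofs}

We begin with some standard facts. They hold in any connected network, whether or not every road lies on a route.

\begin{lemma}\label{le:basic}\leavevmode
\begin{enumerate}[\upshape(a)]
\item For both kinds of demand, $x^*(d,\nu)$ exists, is unique, is continuous in $(d,\nu)$, and vanishes at $d=0$.
\item Every pooled equilibrium is the equilibrium load of some OD demand, which can be chosen radial if $k\le3$.
\item The equilibrium load of a radial OD demand is a pooled equilibrium.
\end{enumerate}
\end{lemma}

\begin{proof}
A loaded arc has positive cost. By \eqref{eq:prices}, prices therefore increase strictly along loaded arcs. So a pooled equilibrium has no loaded cycle, and it decomposes into routes from zones with $d_z>0$ to zones with $d_z<0$. Each of these routes costs exactly the price difference between its ends, and no route with the same ends costs less. If $k\le3$, one of the two groups of zones has at most one element. This proves (b). For (c), take as prices the cheapest cost from the common origin, or minus the cheapest cost to the common destination.

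In both models, the equilibrium conditions are the optimality conditions for minimizing $\sum_e\int_0^{x_e}c_e$ over the polyhedron of feasible loads \citep{BMW}. This function is strictly convex and coercive, which gives existence and uniqueness. Along a convergent sequence of pairs $(d,\nu)$, route flows and loads are bounded. So are the prices, once one of them is normalized to zero. The equilibrium conditions pass to the limit, and uniqueness gives continuity.
\end{proof}

A \emph{walk matrix} $P$ assigns to each inner vertex $i$ a probability distribution $P(i,\cdot)$ whose support is exactly the set of neighbors of $i$. The associated Markov chain is stopped when it first reaches a zone, which takes finite expected time. Let $h^P_i\in\Delta(\Z)$ be the law of this zone when the chain starts at $i$. For a zone $z$ we have $h^P_z=\delta_z$.

\begin{lemma}\label{le:walk}
If the road $\{u,v\}$ is not a Wheatstone road, then $h^P_u\ne h^P_v$ for every walk matrix $P$.
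\end{lemma}

\begin{proof}
Since the road lies on a route, each of $u,v$ has a path to a zone that avoids the other. If $u$ is a zone, this gives $h_v^P(u)<1=h^P_u(u)$, and the case where $v$ is a zone is symmetric. So let $u,v$ be inner, and suppose that $h^P_u=h^P_v$.

For $i\in\I$, let $g(i)$ be the expected number of visits to $i$ starting from $u$, minus the same quantity starting from $v$. Put $g=0$ on $\Z$. Then
\begin{equation}\label{eq:green}
g(j)=\one_{j=u}-\one_{j=v}+\sum_{i\in\I}g(i)P(i,j)\qquad\text{for all }j\in\V.
\end{equation}
For inner $j$ this is the usual count of visits. For a zone $j$ it holds because the sum equals $h^P_u(j)-h^P_v(j)=0$.

Let $U=\{g>0\}$ and $W=\{g<0\}$, and let $C$ be a connected component of $U$. Summing \eqref{eq:green} over $j\in C$ gives
\[
\sum_{i\in C}g(i)P(i,\V\setminus C)=\one_{u\in C}-\one_{v\in C}+\sum_{i\in\I\setminus C}g(i)P(i,C).
\]
The left side is positive because some road leaves $C$. The last sum is nonpositive because $g\le0$ at the outside neighbors of $C$. Hence $u\in C$. So $U$ is either empty or a district containing $u$. Likewise, $W$ is either empty or a district containing $v$.

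Equation \eqref{eq:green} at $j=u$ shows that they are not both empty. Suppose that $W$ is empty. Then \eqref{eq:green} shows that no vertex outside $U\cup\{v\}$ has a neighbor in $U$. Every path from $u$ to a zone then meets $v$, a contradiction. By symmetry, $U$ is not empty either.

For $j\notin U\cup W$, equation \eqref{eq:green} now reads $\sum_i g(i)P(i,j)=0$. So $j$ has a neighbor in $U$ if and only if it has one in $W$. Thus $U$ and $W$ are twins joined by $\{u,v\}$, contrary to the hypothesis.
\end{proof}

The next statement is the core of the paper. It carries Lemma~\ref{le:walk} over to arbitrary nonlinear costs.

\begin{proposition}\label{pr:explore}
Fix the cost functions. If the road $\{u,v\}$ is not a Wheatstone road, then the equilibrium load of the arc $uv$ is unbounded as the pooled demand varies.
\end{proposition}

\begin{proof}
\emph{Step 1: prescribing prices at the zones.}
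Let $\psi_e(s)=c_e^{-1}(s)$ for $s\ge c_e(0)$, and $\psi_e(s)=0$ otherwise. This function is continuous and nondecreasing, vanishes for $s\le0$, and tends to infinity with $s$. For any $\pi$, the loads
\begin{equation}\label{eq:loads}
x_{ij}=\psi_{ij}(\pi(j)-\pi(i))
\end{equation}
satisfy \eqref{eq:prices}. If they are conserved at the inner vertices, they form an equilibrium for the pooled demand given by their net outflows. It is therefore enough to find, for each $K>0$, such a $\pi$ with $\pi(v)-\pi(u)\ge K$.

To make prices unique, fix $\varepsilon\in(0,1]$ and set
\[
f_{ij}(s)=\psi_{ij}(s)-\psi_{ji}(-s)+\varepsilon\tanh s .
\]
Then $f_{ij}$ is an increasing bijection of $\R$, with $f_{ij}(0)=0$ and $f_{ji}(-s)=-f_{ij}(s)$. For $\xi\in\R^{\Z}$, consider the system
\begin{equation}\label{eq:dirichlet}
\pi=\xi\ \text{ on }\Z,\qquad \sum_{j\sim i}f_{ij}(\pi(j)-\pi(i))=0\ \text{ for }i\in\I.
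\end{equation}
It is the optimality condition for minimizing $\sum_{\{i,j\}}\int_0^{\pi(j)-\pi(i)}f_{ij}$ subject to $\pi=\xi$ on $\Z$. As $\N$ is connected, this problem is strictly convex and coercive, so it has a unique solution $\pi_\xi$. By \eqref{eq:dirichlet}, an inner vertex has a neighbor with a higher price if and only if it has one with a lower price. Hence $\pi_\xi$ attains its extreme values on $\Z$, and $\|\pi_\xi\|_\infty\le\|\xi\|_\infty$. This bound and uniqueness show that $\xi\mapsto\pi_\xi$ is continuous.

\smallskip
\emph{Step 2: a change of scale.}
Let $\alpha=\min_e\psi_e$ and $\beta=1+\max_e\psi_e$, so that $\alpha\le f_{ij}\le\beta$ on $\R_+$. For $s\ge0$, define
\[
F(s)=\sup\{s'\ge0:\alpha(s')\le n\beta(s)\}.
\]
This function is finite and nondecreasing. Fix $\pi=\pi_\xi$ and an inner vertex $i$, and let
\[
M^+=\max_{j\sim i}\,(\pi(j)-\pi(i))^+,\qquad M^-=\max_{j\sim i}\,(\pi(i)-\pi(j))^+ .
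\]
The positive terms in \eqref{eq:dirichlet} balance the negative ones, so $\alpha(M^+)\le n\beta(M^-)$ and $\alpha(M^-)\le n\beta(M^+)$. Therefore
\begin{equation}\label{eq:updown}
M^+\le F(M^-),\qquad M^-\le F(M^+).
\end{equation}

The function $F$ may grow arbitrarily fast, so we pass to a scale on which its effect is bounded. Put $s_0=0$ and $s_{m+1}=\max\{s_m+1,F(ns_m)\}$. Let $\Lambda$ be the increasing bijection of $\R_+$ that satisfies $\Lambda(s_m)=m$ and is affine between these points. If $s_m\le s\le s_{m+1}$, then $F(ns)\le s_{m+2}$. Hence
\begin{equation}\label{eq:slow}
\Lambda(F(ns))\le\Lambda(s)+2\qquad\text{for all }s\ge0.
\end{equation}
Neither $F$ nor $\Lambda$ depends on $\varepsilon$ or $\xi$.

List the vertices so that $\pi(i_1)\le\dots\le\pi(i_n)$, and define the \emph{compressed prices} $p=p_\xi$ by
\[
p(i_m)=\sum_{l<m}\Lambda\bigl(\pi(i_{l+1})-\pi(i_l)\bigr).
\]
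Since $\Lambda(0)=0$, the result does not depend on how ties are broken. It is thus a continuous function of $\pi$, and so of $\xi$. A price difference is a sum of fewer than $n$ consecutive gaps, so whenever $\pi(j)\ge\pi(j')$,
\begin{equation}\label{eq:compress}
\Lambda\Bigl(\frac{\pi(j)-\pi(j')}{n}\Bigr)\le p(j)-p(j')\le n\,\Lambda\bigl(\pi(j)-\pi(j')\bigr).
\end{equation}
In particular, $p$ and $\pi$ order the vertices in the same way.

\smallskip
\emph{Step 3: compressed prices are almost harmonic.}
Let $L=n^2+1$. Let $\Omega$ be the compact convex set of walk matrices with $P(i,j)\ge1/(nL)$ for all $i\in\I$ and $j\sim i$. Define
\[
\Omega(\xi)=\Bigl\{P\in\Omega:\ \Bigl|\sum_{j\sim i}P(i,j)\bigl(p_\xi(j)-p_\xi(i)\bigr)\Bigr|\le2L\ \text{ for all }i\in\I\Bigr\}.
\]
This set is convex, and we claim that it is nonempty. Fix $i\in\I$ and let
\[
A=\sum_{j\sim i}(p(j)-p(i))^+,\qquad B=\sum_{j\sim i}(p(i)-p(j))^+ .
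\]
By \eqref{eq:updown}, \eqref{eq:slow} and \eqref{eq:compress},
\[
A\le n^2\Lambda(M^+)\le n^2\Lambda(F(M^-))\le n^2\bigl(\Lambda(M^-/n)+2\bigr)\le n^2(B+2).
\]
In the same way $B\le n^2(A+2)$. So the numbers $1/(A+2)$ and $1/(B+2)$ are within a factor $L$ of each other. Give the first as a weight to each neighbor $j$ with $p(j)\ge p(i)$, and the second to every other neighbor. Let $P(i,\cdot)$ be proportional to these weights. Then $P(i,j)\ge1/(nL)$ for $j\sim i$. The weighted sum of the differences $p(j)-p(i)$ equals
\[
\frac{A}{A+2}-\frac{B}{B+2}=\frac{2}{B+2}-\frac{2}{A+2}.
\]
Its absolute value is at most twice the larger of the two numbers, and the total weight is at least the smaller one. After normalization it is thus at most $2L$. Doing this at every inner vertex proves the claim.

\smallskip
\emph{Step 4: the fixed point.}
For $P\in\Omega$, let $q(P)=h^P_v-h^P_u\in\R^{\Z}$. This vector depends continuously on $P$, its entries sum to zero, and it is nonzero by Lemma~\ref{le:walk}. By compactness there are $\gamma>0$ and $\tau<\infty$ such that, for all $P\in\Omega$,
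\[
\max_z q_z(P)-\min_z q_z(P)\ge\gamma,
\]
and the expected time to reach $\Z$ from any vertex is at most $\tau$. Given $K$, choose $R>0$ such that
\begin{equation}\label{eq:R}
\frac{\gamma}{k}\,\Lambda\Bigl(\frac{R\gamma}{n}\Bigr)-4L\tau>n\Lambda(K).
\end{equation}
This choice does not depend on $\varepsilon$.

The correspondence $P\mapsto\Omega(Rq(P))$ has nonempty convex values in $\Omega$. Its graph is closed because $P\mapsto p_{Rq(P)}$ is continuous. By Kakutani's theorem there is $P\in\Omega(Rq(P))$. Write $q=q(P)$, $\pi=\pi_{Rq}$ and $p=p_{Rq}$.

At each step of the chain $P$, the conditional expected increment of $p$ is at most $2L$ in absolute value. Summing until the chain stops gives $|p(i)-\sum_zh^P_i(z)p(z)|\le2L\tau$ for every vertex $i$. Using $\sum_zq_z=0$, we obtain
\[
p(v)-p(u)+4L\tau\ \ge\ \sum_{z}q_z\,p(z)\ =\ \frac1k\sum_{\{z,z'\}\subseteq\Z}(q_z-q_{z'})\bigl(p(z)-p(z')\bigr).
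\]
Since $\pi=Rq$ on $\Z$, every term of the last sum is nonnegative. By \eqref{eq:compress}, the pair of zones where $q$ is largest and smallest contributes at least $\gamma\Lambda(R\gamma/n)$. Then \eqref{eq:R} gives $p(v)-p(u)>n\Lambda(K)$, and \eqref{eq:compress} gives $\pi(v)-\pi(u)>K$.

Finally, $\|\pi\|_\infty\le R$ for every $\varepsilon$. Let $\varepsilon\to0$ along a sequence on which $\pi$ converges. By \eqref{eq:dirichlet}, the loads \eqref{eq:loads} of the limit are conserved at the inner vertices. The limit satisfies $\pi(v)-\pi(u)\ge K$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:learning}]
Fix two states $\theta,\theta'$ that are not similar. There are an arc $e$, whose road is not a Wheatstone road, and a load $\bar x>0$ with $c_e(\bar x,\theta)\ne c_e(\bar x,\theta')$.

Let $\nu$ be any belief. Proposition~\ref{pr:explore}, applied to the expected costs, gives a pooled demand that puts a load greater than $\bar x$ on $e$. Scaling this demand down and using Lemma~\ref{le:basic}(a), we find one that gives exactly $\bar x$. By Lemma~\ref{le:basic}(b), in each case covered by the theorem there is then $d_\nu\in\operatorname{supp}D$ with $x^*_e(d_\nu,\nu)=\bar x$.

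When $x^*(d,\nu)$ is played, let $\ell_\theta$ and $\ell_{\theta'}$ be the densities of the observations \eqref{eq:signal} in the two states, with respect to a measure that dominates their laws in all states. Let $H(d,\nu)=\int\sqrt{\ell_\theta\ell_{\theta'}}$ be the Hellinger affinity. It is a product over the loaded arcs of factors in $[0,1]$. If $x=x^*_e(d,\nu)>0$ and $c_e(x,\theta)\neq c_e(x,\theta')$, the factor of $e$ is
\[
\exp\Bigl(-\frac{(c_e(x,\theta)-c_e(x,\theta'))^2}{8\,\sigma_e(x,d)^2}\Bigr),
\]
read as $0$ if $\sigma_e(x,d)=0$. By continuity, $H$ is bounded away from $1$ on a neighborhood of $(d_\nu,\nu)$. Every neighborhood of $d_\nu$ has positive probability, so $\E[H(D,\cdot)]$ is bounded away from $1$ near $\nu$. Since $\Delta(\T)$ is compact, there is $\rho\in(0,1)$ with $\E[H(D,\nu)]\le\rho$ for all $\nu$. We take the same $\rho$ for all pairs of states that are not similar.

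By Bayes' rule,
\[
\E\Bigl[\sqrt{\mu^{t+1}(\theta)\mu^{t+1}(\theta')}\ \Big|\ \mu^t,D^t\Bigr]=H(D^t,\mu^t)\sqrt{\mu^{t}(\theta)\mu^{t}(\theta')}.
\]
As $D^t$ is independent of $\mu^t$, it follows that $\E\sqrt{\mu^{t}(\theta)\mu^{t}(\theta')}\le\rho^{t-1}\sqrt{\mu(\theta)\mu(\theta')}$. The conditional law of $\Theta$ given $\mu^t$ is $\mu^t$. So the left side of \eqref{eq:rate} is the sum of $\E[\mu^t(\theta)\mu^t(\theta')]$ over the ordered pairs that are not similar. It is therefore at most
\[
\rho^{t-1}\sum_{\theta\ne\theta'}\sqrt{\mu(\theta)\mu(\theta')}=\rho^{t-1}\Bigl[\Bigl(\sum_\theta\sqrt{\mu(\theta)}\Bigr)^2-1\Bigr]\le(|\T|-1)\rho^{t-1}.
\]
If there are no twin districts, each state is similar only to itself. The bound is summable, so $\mu^t(\Theta)\to1$ almost surely.
\end{proof}

For the converse, we show that twin districts can be balanced like a Wheatstone bridge. Let $U\ni u$ and $W\ni v$ be twins joined by the road $\{u,v\}$. Let $\N'$ be $\N$ without this road, and let $\N_0$ consist of the roads of $\N'$ with at least one end in $U\cup W$. Both are connected, because $U$ and $W$ have a gate.

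\begin{lemma}\label{le:balance}
There are weights $w_{ij}=w_{ji}>0$ on the roads of $\N'$ with the following property. Suppose that each arc $ij$ of $\N_0$ costs $x_{ij}/w_{ij}+\kappa_{ij}$, with $0\le\kappa_{ij}\le\kappa$. If $x$ and $\pi$ satisfy \eqref{eq:prices} on $\N_0$, and $x$ is conserved at every vertex of $U\cup W$, then $|\pi(u)-\pi(v)|\le n\kappa$.
\end{lemma}

\begin{proof}
For $i\in U$, let $\varphi(i)$ be the probability that the simple random walk on $\N'$ started at $i$ visits $u$ before leaving $U$. For $i\in W$, let $-\varphi(i)$ be the probability that it visits $v$ before leaving $W$. Put $\varphi=0$ elsewhere. Then $\varphi$ is positive on $U$ and negative on $W$, with a maximum at $u$ and a minimum at $v$.

In $\N'$, a vertex $i\neq u,v$ has a neighbor with larger $\varphi$ if and only if it has one with smaller $\varphi$. Outside $U\cup W$, this is the definition of twins. For $i\in U\setminus\{u\}$, it holds because $\varphi(i)$ is positive and is the average of $\max\{\varphi,0\}$ over the neighbors of $i$. The case of $W$ is symmetric.

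Hence each road of $\N'$ on which $\varphi$ is not constant extends to a path from $u$ to $v$ along which $\varphi$ strictly decreases. There is at least one such road. Choose one path for each of them, and split a unit of flow equally among these paths. On these roads, let $w_{ij}$ be the resulting load divided by $|\varphi(i)-\varphi(j)|$. On the others, let $w_{ij}=1$. Then $J_{ij}=w_{ij}(\varphi(i)-\varphi(j))$ is the net amount that this flow sends from $i$ to $j$. It vanishes outside $\N_0$. With sums over the roads of $\N_0$, we have
\[
\pi(v)-\pi(u)=\sum_{\{i,j\}}J_{ij}\,(\pi(j)-\pi(i)),\qquad\sum_{\{i,j\}}|J_{ij}|\le n.
\]
By \eqref{eq:prices}, two opposite arcs are never both loaded, and $\pi(j)-\pi(i)$ differs from $(x_{ij}-x_{ji})/w_{ij}$ by at most $\kappa$. So $\pi(v)-\pi(u)$ differs by at most $n\kappa$ from
\[
\sum_{\{i,j\}}(\varphi(i)-\varphi(j))(x_{ij}-x_{ji})=\sum_{i\in U\cup W}\varphi(i)\sum_{j}(x_{ij}-x_{ji})=0.\qedhere
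\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
Fix a route $r$ that contains the arc $uv$, and take the weights of Lemma~\ref{le:balance}. Give each arc $e$ of $\N'$ the cost $x/w_e+\kappa_e$, where $\kappa_e=0$ if $e$ lies on $r$ and $\kappa_e=1$ otherwise. With $e,e'$ ranging over the arcs of $\N'$, set
\[
K_0=1+\max_e\Bigl(\sum_{e'}w_{e'}/w_e\Bigr)^{1/2},\qquad K=2nK_0 .
\]
The arc $vu$ costs $x+K$. The arc $uv$ costs $x$ in the good state and $x+2K$ in the bad state. Under the uniform prior $\mu$, both have expected cost $x+K$.

In the good state, a small demand from the first to the last vertex of $r$ is routed entirely along $r$, because every other route between them costs at least $1$. By Lemma~\ref{le:basic}(c), the same load is a pooled equilibrium. It remains to show that $x^*(d,\mu)$ leaves the road $\{u,v\}$ empty for all the demands in (a) and (b). The observations then carry no information, so $\mu^t=\mu$ for all $t$, and weak learning fails in the good state.

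(a) Given a pooled demand, take its equilibrium in $\N'$, with prices $\pi$. Lemma~\ref{le:balance} gives $|\pi(u)-\pi(v)|\le n\le K$. So \eqref{eq:prices} also holds on $uv$ and $vu$ with zero load, and we have found the equilibrium in $\N$. Radial demands are covered by Lemma~\ref{le:basic}(c).

(b) Let $a,b$ be the gates, and take an equilibrium flow in $\N'$ for the given OD demand. A route that uses $\N_0$ crosses it once, from $a$ to $b$ or from $b$ to $a$. If the route has positive flow, it does so along a cheapest path of $\N_0$. Hence the load $x$ on $\N_0$ is the equilibrium load in $\N_0$ for some masses $m$ from $a$ to $b$ and $m'$ from $b$ to $a$.

Let $x^0$ be the equilibrium load in $\N_0$ for the same masses when all $\kappa_e$ are replaced by zero. The optimality conditions of the two problems give
\[
\sum_e(x_e/w_e+\kappa_e)(x^0_e-x_e)\ge0,\qquad\sum_e(x^0_e/w_e)(x_e-x^0_e)\ge0 .
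\]
Adding them gives $\sum_e(x_e-x^0_e)^2/w_e\le\sum_e|x_e-x^0_e|$. By the Cauchy--Schwarz inequality, the left side is then at most $\sum_ew_e$. So the equilibrium cost of each arc differs by at most $K_0$ between the two problems.

We now compute $x^0$. Let $y$, with prices $\pi$, be the pooled equilibrium in $\N_0$ for one unit from $a$ to $b$ and the costs $x/w_e$. Lemma~\ref{le:balance} with $\kappa=0$ gives $\pi(u)=\pi(v)$. Under the loads $my_{ij}+m'y_{ji}$, the arc $ij$ costs at least $m(\pi(j)-\pi(i))$, with equality if $y_{ij}>0$. It also costs at least $m'(\pi(i)-\pi(j))$, with equality if $y_{ji}>0$. These loads are therefore an equilibrium, and they equal $x^0$.

In the problem that defines $x^0$, the cheapest path from $a$ to $b$ thus costs $\lambda=m(\pi(b)-\pi(a))$. Since $\pi(u)=\pi(v)$, this stays true if the road $\{u,v\}$ is added at zero cost. Now return to the actual costs and the load $x$. Some path from $a$ to $b$ in $\N_0$ costs at most $\lambda+nK_0$. Every path from $a$ to $b$ through the road $\{u,v\}$ costs at least $\lambda-nK_0+K=\lambda+nK_0$. The same argument applies from $b$ to $a$. No user gains from the road $\{u,v\}$, so the flow is an equilibrium in $\N$.
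\end{proof}

The last two theorems use a way of enlarging districts until they become twins.

\begin{lemma}\label{le:grow}
Let $U,W$ be disjoint districts joined by a road. Let $X\subseteq\V\setminus(U\cup W)$ meet every path from $U\cup W$ to $\Z$. Suppose that there are pairwise disjoint connected sets $B_a\subseteq\V\setminus(U\cup W)$, for $a\in X$, such that $B_a$ contains $a$ and is adjacent to both $U$ and $W$. Then there are twins $U'\supseteq U$ and $W'\supseteq W$ with exactly $|X|$ gates.
\end{lemma}

\begin{proof}
Let $C$ be the component of $\N-X$ that contains $U\cup W$. It contains no zone. Replacing $B_a$ by $B_a\cap(C\cup\{a\})$ preserves the hypotheses. Consider all systems $(U',W',(B_a))$ that satisfy the hypotheses, with $U\subseteq U'\subseteq C$, $W\subseteq W'\subseteq C$ and $B_a\subseteq C\cup\{a\}$. Choose one that maximizes $|U'\cup W'|$.

Every outside neighbor of $U'\cup W'$ lies in some $B_a$. Otherwise it would lie in $C$ and could be added to $U'$ or $W'$. Suppose that some $B_a$ contains two such neighbors. Then it contains distinct vertices $i,j$, with $i$ adjacent to $U'$ and $j$ adjacent to $W'$. Take a spanning tree of $B_a$ rooted at $a$. By symmetry we may assume that $j$ is not on the tree path from $a$ to $i$. Move $j$ and its descendants to $W'$. The rest of $B_a$ is connected and contains $a$, $i$ and the parent of $j$, so it is still adjacent to both districts. This contradicts maximality. Each $B_a$ therefore contains exactly one outside neighbor of $U'\cup W'$, and this vertex is adjacent to both districts.
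\end{proof}

Define the \emph{width} of twins $U,W$ as the largest number of vertex-disjoint paths from their gates to $\Z$ in $\N-(U\cup W)$. Paths with a single vertex are allowed.

\begin{lemma}\label{le:width}
Twins of width $m$ are contained in twins with exactly $m$ gates. In particular, $2\le m\le k$.
\end{lemma}

\begin{proof}
Take $m$ disjoint paths as in the definition. By Menger's theorem, some set $X$ with one vertex on each of them meets all paths from the gates to $\Z$ in $\N-(U\cup W)$. It then meets all paths from $U\cup W$ to $\Z$. Apply Lemma~\ref{le:grow} with the $m$ paths as the sets $B_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:structure}]
(a) Let $\Z=\{z,z'\}$. For a two-terminal network in which every road lies on a route, the following are equivalent \citep[Proposition~1]{Mil}: the network is series-parallel; no two routes from $z$ to $z'$ visit two vertices in opposite orders; there is no subgraph formed by a subdivided Wheatstone network and two disjoint, possibly trivial, paths that attach its terminals to $z$ and $z'$.

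Twins have width two. Following the two disjoint paths, a route from $z$ to $z'$ can cross first $U$ and then $W$, or first $W$ and then $U$, through the same road. So $\N$ is not series-parallel. Conversely, given the forbidden subgraph, split the subdivided middle road, ends included, into two subpaths $U$ and $W$. The rest of the subgraph consists of two connected sets $B_z$ and $B_{z'}$, each adjacent to $U$ and $W$. Lemma~\ref{le:grow} with $X=\Z$ gives twins.

(b) Twins cannot have only two gates, since these would separate them in $\N^{\triangle}$ from some zone. By Lemma~\ref{le:width}, any twins have width three. The two districts and the three disjoint paths are then the branch sets of a $K_5$ minor of $\N^{\triangle}$.

For the converse we use the graphic case of \citet[Corollary~6]{CZ}: if a 3-connected simple graph has a $K_5$ minor, then any given triangle of the graph is a triangle of some $K_5$ minor. We may thus assume that the zones lie in three distinct branch sets $B_z$. Call the other two $U$ and $W$. No road between two zones lies inside a branch set or has an end in $U\cup W$. So Lemma~\ref{le:grow} applies in $\N$ with $X=\Z$.

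(c) By Lemmas~\ref{le:grow} and~\ref{le:width}, $\{u,v\}$ is a Wheatstone road if and only if the following holds for some set $X$ of at most $k$ other vertices. The component of $\N-X$ that contains $u$ and $v$ has no zone, and it contains disjoint connected sets $U\ni u$ and $W\ni v$ that are both adjacent to every vertex of $X$. For fixed $k$ we can try all sets $X$, and all choices of a neighbor in $U$ and a neighbor in $W$ for each vertex of $X$. What remains is to find two disjoint connected subgraphs with at most $2k+2$ prescribed vertices. This takes polynomial time \citep{RS}.

For general $k$, a pair of twins can be checked in polynomial time. For hardness we reduce from the NP-complete set splitting problem \citep[problem SP4]{GJ}. We are given a set $Y$ with $|Y|\ge2$ and a family $\mathcal F$ of nonempty subsets. We must decide whether $Y$ can be split into two parts that both meet every member of $\mathcal F$.

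Take a clique of inner vertices $y$ and $y'$, for $y\in Y$. Consider the members of $\mathcal F$, the sets $\{y,y'\}$, and the sets $\{y,y',i\}$ with $i\in Y\setminus\{y\}$. For each of these sets, add a zone adjacent to its elements. Every inner vertex is adjacent to at least two zones, so every road lies on a route.

Twins are now disjoint nonempty subsets $U,W$ of the clique such that each listed set meets both or neither. The set $\{y,y'\}$ forces $y$ and $y'$ to lie in opposite districts or in none. So some $i\in Y$ lies in $U\cup W$, and the sets $\{y,y',i\}$ then force $Y\subseteq U\cup W$. Thus twins give a splitting. Conversely, a splitting gives twins by placing each $y'$ opposite to $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:planar}]
Add a vertex $\omega$ in the outer face and join it to all zones. The graph stays planar. Suppose that twins $U,W$ have width at least three. Then $U$, $W$ and $\{\omega\}$ are each adjacent to three disjoint paths, which gives a $K_{3,3}$ minor. This is impossible. By Lemma~\ref{le:width}, if $\N$ has twins, then it has twins with two gates.

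(a) A route that uses a road of a pocket crosses the pocket from one terminal to the other. So Theorem~\ref{th:structure}(a) applies to each pocket, with its terminals as zones. Twins of a pocket are twins of $\N$, and twins of $\N$ with two gates are twins of a pocket. Hence, if all pockets are series-parallel, $\N$ has no twins and Theorem~\ref{th:learning} applies. Otherwise $\N$ has twins with two gates and Theorem~\ref{th:converse} applies.

(b) Suppose that $U,W$ are twins with two gates. At least four roads leave the connected set $U\cup W$, so it contains a vertex of degree at least three. All paths from this vertex to $\Z$ meet one of the two gates, contrary to the hypothesis. So $\N$ has no twins. Making more vertices into zones only removes districts, and so creates no twins. Theorem~\ref{th:learning} concludes the proof.
\end{proof}

\section{Concluding remarks}
\label{se:remarks}

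\subsection{Pooled demand vs origin-destination demand}

Under OD demand, a small stream of users can travel against the main traffic. The following network shows that this is a further source of exploration. It has twin districts, and yet it guarantees learning for OD demand.

The inner vertices form a path $u',u,v,v'$. Two zones $a,a'$ are adjacent to $u$ and $v'$, and two zones $b,b'$ are adjacent to $v$ and $u'$. The districts $\{u,u'\}$ and $\{v,v'\}$ are twins with four gates. The road $\{u,u'\}$ is not a Wheatstone road: one of the districts would be $\{u'\}$, and $a$ is adjacent to $u$ but not to $u'$. The same holds for $\{v,v'\}$. By symmetry and by the proof of Theorem~\ref{th:learning}, it suffices to show that, for any costs and any $M>0$, some OD equilibrium has $x_{uv}\ge M$.

Fix $R>0$. Consider prices in $[0,R]$ with $\pi(a')=0$, $\pi(b')=R$, $\pi(a)=\pi(u)$ and $\pi(b)=\pi(v)$, and write $s=\pi(v)-\pi(u)$. Let $m(s)\in[0,M]$ be continuous, equal to $M$ for $s\le c_{uv}(M)$ and to $0$ for $s\ge c_{uv}(M)+1$. Define a \emph{main stream} by \eqref{eq:loads}, except that its load on $uv$ is $\max\{M,\psi_{uv}(s)\}-m(s)$. Its net outflow at an inner vertex is nonnegative when that vertex has price $0$, and nonpositive when it has price $R$. By the Poincar\'e--Miranda theorem, the four inner prices can be chosen so that the main stream is conserved at the inner vertices.

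Now add a mass $m(s)$ on the route $a,u,v,b$. The total load on $uv$ is at least $M$. Under the total loads, each arc costs at least its price difference, with equality on the arcs used by the main stream. So the main stream decomposes into cheapest routes. If $m(s)=0$ for some $R$, we are done.

Otherwise let $R\to\infty$. Then $s$ is bounded above, and the load on $uv$ and the cost of the added route are bounded. If $\pi(u)$ stayed bounded along a subsequence, so would $\pi(v)$. The vertex $v$ would then have bounded inflow and unbounded outflow to $b'$, which is impossible. Hence $\pi(u)\to\infty$. So the load on $a'u$ tends to infinity and, by conservation at $u$, so does the load on $uu'$. A symmetric argument gives $R-\pi(v)\to\infty$, so the loads on $vb'$ and $v'v$ tend to infinity too. Every other route from $a$ to $b$ uses one of these four arcs. For large $R$ the added route is therefore cheapest, and we have an OD equilibrium.

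\subsection{Future work}

For unrestricted OD demand, our characterization is exact with two zones and for planar networks with all zones on the boundary. The example above shows that a general answer needs a different condition, and we do not have one. Our results also leave out one-way streets and finite capacities. Capacities call for additional hypotheses, since a bottleneck can keep traffic light behind it whatever the topology.

Finally, the constant $\rho$ in Theorem~\ref{th:learning} comes from compactness and may be very close to one. It would be useful to know, for standard cost functions on a grid, how large the peaks of demand must be before every street is tried.

\section{List of symbols}

\begin{longtable}{p{.14\textwidth}p{.78\textwidth}}
$c_e$ & cost function of arc $e$\\
$d$, $D^t$ & demand; random demand in period $t$\\
$h^P_i$ & law of the first zone reached from $i$ under the walk matrix $P$\\
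$\I$, $\V$, $\Z$ & sets of inner vertices, of all vertices, of zones\\
$k$, $n$ & numbers of zones and of vertices\\
$\N$ & network\\
$p$ & compressed prices\\
$\T$ & state space\\
$U$, $W$ & districts\\
$x^*(d,\nu)$ & equilibrium load for demand $d$ and belief $\nu$\\
$\Theta$ & true state\\
$\Lambda$ & change of scale, see \eqref{eq:slow}\\
$\mu$, $\mu^t$, $\mu^\infty$ & prior, public belief in period $t$, limit belief\\
$\pi$ & prices, see \eqref{eq:prices}\\
$\sigma_e$ & noise level on arc $e$\\
$\psi_e$ & inverse of $c_e$, extended by zero\\
$\Omega$ & compact convex set of walk matrices
\end{longtable}

\end{document}
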